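# Inferring properties of translation-invariant states with few rounds of single-qubit measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a translation-invariant state of $n$ qubits, measuring in the Fourier basis estimates any expectation value from the fewest copies. Single-qubit measurements realize this basis, but the known procedure takes $n$ consecutive rounds. We show that allowing only $r$ rounds multiplies the number of copies by $2^{\Theta(n/r)}$ in the worst case. The upper bound comes from an exact, heralded Fourier measurement built from weak measurements. These are essential: if each qubit is measured only once, the factor is $\Theta(2^{n-r})$. Our lower bound holds for arbitrary local operations. It shows that the semiclassical Fourier transform cannot be parallelized, and the same method answers a question of Tebyanian and Sun on hierarchies of feed-forward rounds.

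---

Prior knowledge of a symmetry can make a quantum state much cheaper to characterize. Zhang and Tong [1] proved that, when only the symmetry is known, the most economical way to estimate an observable is to measure its group average. Their first application concerns translations of a ring of $2^n$ sites encoded in $n$ qubits. There the optimal measurement is in the Fourier basis, and the saving can be exponential.

As they note, this measurement does not need two-qubit gates. The semiclassical transform of Griffiths and Niu [2] performs it one qubit at a time, choosing each basis from the earlier outcomes. The resource spent is then time, since the last qubit must survive $n-1$ cycles of measurement and feed-forward.

Little is known about whether this wait is necessary. With entangling gates, the Fourier transform can be approximated in logarithmic depth [3,4]. For local operations, lower bounds on the number of rounds are known for the perfect discrimination of specially designed states [5,6]. The closest work is that of Tebyanian and Sun [7], who construct qubit chains for which losing one round makes a hidden parity exponentially hard to read, the exponent being the number of independent chains. Their bounds are explicit when each qubit is measured once. For weak and repeated measurements on chains of four or more qubits, they prove a nonzero loss without quantifying it, and they ask whether it vanishes for long chains.

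Here we determine the trade-off between rounds and copies for translation-invariant states, for every number of rounds and up to a constant in the exponent.

We begin by fixing notation. Let $N=2^n$ and $T|x\rangle=|x+1 \bmod N\rangle$, and call $\rho$ symmetric if $[\rho,T]=0$. For a complex number $u$ of unit modulus, put $|\phi_u\rangle=(|0\rangle+u|1\rangle)/\sqrt2$ and $P_u=|\phi_u\rangle\langle\phi_u|$. With qubit 1 the most significant, the Fourier basis is

$$|f_j\rangle=\bigotimes_{\ell=1}^n|\phi_{u_\ell}\rangle,\qquad u_\ell=e^{2\pi i j/2^\ell}.\tag{1}$$

The labels $j$ correspond bijectively to the *root sequences*, defined by $u_0=1$ and $u_\ell^2=u_{\ell-1}$. The semiclassical transform measures qubit $\ell$ in the basis given by the two square roots of $u_{\ell-1}$.

The group average of an observable $X$ is $Y=\sum_jX_{jj}|f_j\rangle\langle f_j|$, where $X_{jj}=\langle f_j|X|f_j\rangle$. By Ref. [1], the optimal number of copies for estimating $\overline X=\operatorname{tr}(X\rho)$ with variance $\epsilon$ is $M_Y=\lceil(\Delta Y)^2/\epsilon\rceil$.

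An *$r$-round protocol* has one party per qubit. In each round, all parties simultaneously apply arbitrary finite-outcome instruments and broadcast the outcomes. They may use local ancillas, shared randomness, and all earlier outcomes. Following Ref. [7], we call a protocol *single-pass* if each qubit is measured only once, by an arbitrary POVM in an adaptively chosen round.

A strategy measures $M$ copies one after another, each by an $r$-round protocol that may depend on the previous results. It outputs an estimate that is unbiased on all symmetric states. Let $v_r(X,\rho)$ be the infimum, over strategies, of $M$ times the variance at $\rho$. Our question is: how large is the overhead

$$R(n,r)=\sup_{X,\rho}\frac{v_r(X,\rho)}{(\Delta Y)^2}\,?\tag{2}$$

The supremum is over observables and symmetric states with $\Delta Y>0$. Throughout, $n\ge2$, $1\le r\le n$, and

$$K=\lceil n/r\rceil-1.$$

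We first show what $r$ rounds can achieve.

**Theorem 1.** *There is an $r$-round protocol whose POVM consists of the effects $p|f_j\rangle\langle f_j|$ and a failure effect $(1-p)\mathbb 1$, with $p\ge7^{-K}$. Consequently, $R(n,r)\le7^K$.*

The protocol depends on neither $X$ nor $\rho$, and each success is an exact Fourier measurement. Repeating it until $M_Y$ successes therefore reproduces the optimal strategy with at most $7^KM_Y$ copies on average. In particular, any saving $e^{\gamma n}$ due to the symmetry remains exponential with a constant number of rounds, namely any $r>(\ln7)/\gamma$.

To prove Theorem 1, we run the semiclassical transform on several blocks at once, weakly enough that the wrong starting phases can be repaired afterwards. Estimating phases blockwise is also the idea behind the coherent circuit of Ref. [4], and the repair is a probabilistic measurement reversal [8].

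Read qubits $1,\dots,r-1$ semiclassically in the first $r-1$ rounds. Divide qubits $r,\dots,n-1$ into $K$ consecutive blocks of length at most $r$. Put

$$s_k=\sin\frac{\pi}{2^k},\qquad \eta_k=\frac{\cos(\pi/2^k)}{1+s_k},\qquad Q_k(v)=\frac{\mathbb 1+\eta_k(P_v-P_{-v})}{2}.$$

In each block, set $v_0=1$. Measure the $k$th qubit of the block with the Kraus operators $Q_k(v)^{1/2}$, where $v$ runs over the two square roots of $v_{k-1}$, and call the outcome $v_k$. Since $\eta_1=0$, the outcome $v_1$ is a fair coin and can be drawn in advance. All blocks thus finish within $r-1$ rounds.

Next, assign phases block by block. If the index preceding a block has phase $e^{i\alpha}$, with $-\pi<\alpha\le\pi$, give the $k$th qubit of the block the phase

$$u=v_ke^{i\alpha/2^k}.\tag{3}$$

This is a bijection from the $2^{n-1}$ records onto the root sequences $(u_1,\dots,u_{n-1})$. Writing $Q=Q_k(v_k)$, we have

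$$\langle\phi_u|Q^{-1}|\phi_u\rangle=\frac{2[1-\eta_k\cos(\alpha/2^k)]}{1-\eta_k^2}\le1+s_k,$$

because $\eta_k\cos(\pi/2^k)=1-s_k$ and $1-\eta_k^2=2s_k/(1+s_k)$. Hence $F=Q^{-1/2}P_uQ^{-1/2}/(1+s_k)$ satisfies $0\le F\le\mathbb 1$.

In round $r$, measure $\{F,\mathbb 1-F\}$ on every block qubit, and measure qubit $n$ in the basis of the square roots of $u_{n-1}$. Declare success if every block qubit gives $F$. The total effect on such a qubit is $Q^{1/2}FQ^{1/2}=P_u/(1+s_k)$. The successful effects are therefore $p|f_j\rangle\langle f_j|$, with $p$ independent of $j$. Each block contributes to $1/p$ at most

$$\prod_{k\ge1}(1+s_k)\le e^{\pi/16}\prod_{k=1}^4(1+s_k)<7.\tag{4}$$

Finally, for a constant $c$, output $c+(X_{jj}-c)/p$ on success and $c$ on failure. This estimate is unbiased on all symmetric states, and its variance is $(\Delta Y)^2/p$ wherever $\overline X=c$. Theorem 1 follows.

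We next show that the exponent has the right order.

**Theorem 2.** *For all $n$ and $r$,*

$$R(n,r)\ge\tfrac13e^{K/641}.$$

*This bound holds already for $\rho=\mathbb 1/N$ and $X=(T^m+T^{-m})/2$, where $m$ is the integer nearest to $N/3$.*

The hard observable describes hopping across a third of the ring. By Theorems 1 and 2, the overhead is bounded if and only if $r=\Omega(n)$, and it is polynomial if and only if $r=\Omega(n/\log n)$.

The proof is in Secs. I–IV of the Supplemental Material. Along any protocol, the accumulated effect on qubit $\ell$ has an equatorial Bloch coordinate $w_\ell$, which is a martingale. So is the *defect*

$$D_\ell=w_\ell-w_\ell^*w_{\ell-1},\tag{5}$$

which vanishes on root sequences. Any information taken from qubit $\ell$ while $w_{\ell-1}$ is still small adds variance to $D_\ell$, and later rounds cannot remove this variance. With $r$ rounds, at least $K$ qubits must be started early in this sense, and the signal decays exponentially in $\sum_\ell|D_\ell|^2$. Stopping a local protocol at a threshold to compare information with disturbance goes back to Refs. [9,10]. Our proof uses a separate stopping time for each neighboring pair and shows that the losses multiply.

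Theorem 1 measures some qubits twice. This turns out to be necessary.

**Theorem 3.** *Let $R_{\rm sp}(n,r)$ be the overhead (2) for single-pass protocols. Then*

$$2^{n-r-1}\le R_{\rm sp}(n,r)\le2^{n-r}.$$

Halving the number of rounds thus costs a factor of at most $7$ with weak measurements, but at least $2^{n/2-1}$ without them. For comparison, the advantage of weak measurements exhibited in Ref. [7] is a bias of $0.86975$ against $\sqrt3/2$ per chain.

Theorem 3 is proved in Sec. V. Its lower bound concerns the relative precision of a small probability. We also show there that, if only additive precision matters, single-pass protocols achieve variance at most $7^{3K}\|Y\|^2$ per copy. The example in Theorem 2 has $\|Y\|=1$, so that exponent has the right order too.

*Application 1: the semiclassical Fourier transform.* Let $P(n,r)$ be the best probability of identifying a uniformly random Fourier state from one copy in $r$ rounds. In Sec. VI we prove

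$$7^{-K}\le P(n,r)\le e^{-K/641}.\tag{6}$$

The $n$ rounds of Griffiths and Niu are therefore optimal in a robust sense. Removing even one round causes an error bounded below independently of $n$, and a constant success probability requires $\Omega(n)$ rounds.

*Application 2: hierarchies of feed-forward rounds.* The chain of Ref. [7] encodes uniform bits $x_1,\dots,x_n$. Qubit $\ell$ is the eigenstate with eigenvalue $(-1)^{x_\ell}$ of $\sigma_z$ if $x_{\ell-1}=0$, and of $\sigma_x$ if $x_{\ell-1}=1$, where $x_0=0$. The task is to guess $x_2\oplus\dots\oplus x_n$, which can be done perfectly with $r=n$. (Our $r$ rounds are $r$ layers in their terminology.)

Let $c_n$ be the optimal bias $2P_{\rm succ}-1$ for $r=n-1$ under arbitrary local operations. Tebyanian and Sun leave open whether $c_n$ stays bounded away from one, and they point out the lack of an explicit bound for $n\ge4$. In Sec. VII we prove that every $r$-round protocol obeys

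$$2P_{\rm succ}-1\le e^{-K/8066}.\tag{7}$$

Thus $c_n\le e^{-1/8066}$ for every $n$, which answers their question. Moreover, a single chain already hides its parity exponentially well in $n/r$.

We remark that particular observables can be much easier than the worst case. For the example $X=[(\sigma_x+\sigma_z)/\sqrt2]^{\otimes n}$ of Ref. [1], $X_{jj}=2^{-n/2}\prod_\ell\operatorname{Re}u_\ell$ vanishes unless $j\in\{0,N/2\}$. One round of $\sigma_x$ measurements then measures $Y$ exactly.

In conclusion, a constant number of rounds of single-qubit measurements preserves an exponential saving due to translational symmetry, whereas coming within a constant factor of the fewest copies takes linearly many rounds. Our constants are far apart, and the exact exponential rate remains open. It would also be interesting to know the trade-off when each party may measure its qubits from several copies jointly.

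---

# Supplemental Material

## I. Local protocols as martingales

Here we describe an arbitrary protocol by a stochastic process. We may assume that each outcome has a single Kraus operator, since extra outcome labels can be ignored. Shared randomness is counted as part of the record at time $0$.

After $t$ rounds, let $A_\ell$ be the product of the Kraus operators applied by party $\ell$, and put

$$\omega_\ell(t)=\frac{A_\ell^\dagger A_\ell}{\operatorname{tr}A_\ell^\dagger A_\ell},\qquad\omega=\bigotimes_\ell\omega_\ell(r).$$

The symbols $\Pr$ and $\mathbb E$ always refer to the input $\mathbb 1/N$. On an input $\rho$, a complete record $h$ has probability

$$\Pr(h)\,N\operatorname{tr}(\rho\,\omega).\tag{S1}$$

On the input $\mathbb 1/N$, the state conditioned on any record is a product state, so the parties' next outcomes are independent. Party $\ell$ obtains the Kraus operator $B$ with probability $\operatorname{tr}(A_\ell^\dagger B^\dagger BA_\ell)/\operatorname{tr}(A_\ell^\dagger A_\ell)$. Since $\sum B^\dagger B=\mathbb 1$, the mean of $\omega_\ell$ is unchanged. The coordinates $w_\ell(t)=2\langle1|\omega_\ell(t)|0\rangle$ therefore have the following property.

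**(M)** $|w_\ell(t)|\le1$ and $w_\ell(0)=0$. Given the record up to round $t-1$, the variables $w_1(t),\dots,w_n(t)$ are independent, with means $w_1(t-1),\dots,w_n(t-1)$.

We abbreviate $w_\ell=w_\ell(r)$. By Eq. (1),

$$q_j:=\langle f_j|\omega|f_j\rangle=\prod_{\ell=1}^n\frac{1+\operatorname{Re}(u_\ell^*w_\ell)}2.\tag{S2}$$

We use two further observations. First, to bound from above the mean of a function that is convex in each $w_\ell$ separately, *we may assume $|w_\ell|=1$*. Indeed, replace each $w_\ell$, independently, by a random point of the unit circle with mean $w_\ell$. This preserves (M), and by Jensen's inequality it cannot decrease the mean.

Second, let $\rho_\theta$ be a smooth curve of full-rank symmetric states with $\overline X=\theta$. Suppose every allowed single-copy protocol has Fisher information at most $J$ at a given $\theta$. By the chain rule, an adaptive $M$-copy strategy has Fisher information at most $MJ$. The classical Cramér–Rao inequality then gives

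$$v_r(X,\rho_\theta)\ge1/J.\tag{S3}$$

## II. Cost of starting a qubit early

Here we prove the main estimate, in a form that covers both applications.

**Lemma.** *Let a process satisfy (M), with $|w_\ell(r)|=1$ for all $\ell$. For $2\le\ell\le n$, let $L_\ell:\mathbb C\to\mathbb C$ be real-linear with $|L_\ell(w)|\le\Lambda|w|$, where $\Lambda<2$, and put*

$$D_\ell(t)=w_\ell(t)-w_\ell(t)^*L_\ell\big(w_{\ell-1}(t)\big).$$

*Let $0<\lambda\le(1+\Lambda)^{-2}$ and $\kappa=(1-\Lambda/2)^2$. Suppose that a random variable $G\ge0$ satisfies*

$$G\le\prod_{\ell\in S}\big(1-\lambda|D_\ell(r)|^2\big)\tag{S4}$$

*both for the set $S$ of even indices and for the set $S$ of odd indices in $\{2,\dots,n\}$. Then*

$$\mathbb E\,G\le(1+\lambda\kappa/4)^{-K/2}.$$

The proof has three steps.

*First, we count early starts.* Let $\tau_\ell\in\{1,\dots,r\}$ be the first time at which $|w_\ell(t)|\ge1/2$. Call $\ell\ge2$ *early* if $\tau_\ell\le\tau_{\ell-1}$. Cutting $1,\dots,n$ before each early index leaves intervals on which $\tau$ strictly increases. Each has length at most $r$, so there are at least $K$ early indices.

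*Second, we charge them to the defects.* Put $\nu_\ell=\min(\tau_\ell,\tau_{\ell-1})$ and

$$Z_\ell(t)=|D_\ell(t)|^2-\kappa\,\big|w_\ell(\min(t,\nu_\ell))\big|^2.$$

We claim that $Z_\ell$ is a submartingale. Condition on the record up to round $t-1$. The variables $x=w_\ell(t)$ and $y=L_\ell(w_{\ell-1}(t))$ are independent. Let $x_0,y_0$ be their means, and put $\xi=x-x_0$. Jensen's inequality in $y$, together with $\mathbb E\xi=0$, gives

$$\mathbb E|D_\ell(t)|^2\ge\mathbb E|x-x^*y_0|^2=|D_\ell(t-1)|^2+\mathbb E|\xi-\xi^*y_0|^2.$$

If $\nu_\ell<t$, the subtracted term in $Z_\ell$ no longer changes, and the claim follows. If $\nu_\ell\ge t$, then $|y_0|\le\Lambda/2$, so

$$\mathbb E|\xi-\xi^*y_0|^2\ge\kappa\,\mathbb E|\xi|^2=\kappa\big(\mathbb E|x|^2-|x_0|^2\big).$$

This is the expected increase of the subtracted term, so the claim holds in this case too.

*Third, we multiply the losses.* Put $W_S(t)=\prod_{\ell\in S}[1-\lambda Z_\ell(t)]$. Its factors are nonnegative because $|D_\ell|\le1+\Lambda$. Given the past, they depend on disjoint pairs of coordinates and are therefore independent. Hence $W_S$ is a supermartingale, and $\mathbb E\,W_S(r)\le W_S(0)=1$.

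Every index satisfies $1-\lambda Z_\ell(r)\ge1-\lambda|D_\ell(r)|^2$. An early index has $\nu_\ell=\tau_\ell$, so it satisfies the stronger bound

$$1-\lambda Z_\ell(r)\ge1-\lambda|D_\ell(r)|^2+\frac{\lambda\kappa}4\ge\big(1-\lambda|D_\ell(r)|^2\big)\Big(1+\frac{\lambda\kappa}4\Big).$$

Using Eq. (S4) for both parities, we obtain

$$G\,(1+\lambda\kappa/4)^{K/2}\le\sqrt{W_{\rm even}(r)W_{\rm odd}(r)}\le\tfrac12\big[W_{\rm even}(r)+W_{\rm odd}(r)\big].$$

Taking expectations proves the Lemma. ∎

For the defect (5) we have $\Lambda=1$ and $\kappa=1/4$, and we will verify Eq. (S4) with $\lambda=1/20$. Since $\ln(1+1/x)\ge2/(2x+1)$, the conclusion then reads

$$\mathbb E\,G\le(1+1/320)^{-K/2}\le e^{-K/641}.\tag{S5}$$

## III. Recurrence for the hopping amplitude

Here we express $\operatorname{tr}(T^{-m}\omega)$ through the $w_\ell$. Define $C_0(k)=1$ and

$$C_\ell(k)=\sum_{x\bmod2^\ell}\langle x+k|\,\omega_1(r)\otimes\dots\otimes\omega_\ell(r)\,|x\rangle.$$

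Summing over the least significant bit of $x$ gives

$$C_\ell(2k)=C_{\ell-1}(k),\qquad C_\ell(2k+1)=\tfrac12\big[w_\ell C_{\ell-1}(k)+w_\ell^*C_{\ell-1}(k+1)\big].$$

Let $m_\ell=[2^\ell-(-1)^\ell]/3$, so that $m=m_n$, and put $a_\ell=C_\ell(m_\ell)$. For $\ell\ge2$, write $m_\ell=2k+1$. Then $(k,k+1)$ equals $(m_{\ell-1},2m_{\ell-2})$ for odd $\ell$, and $(2m_{\ell-2},m_{\ell-1})$ for even $\ell$.

Set $z_\ell=w_\ell$ for odd $\ell$ and $z_\ell=w_\ell^*$ for even $\ell$. For $1\le\ell\le n$ we find

$$a_\ell=\tfrac12\big(z_\ell a_{\ell-1}+z_\ell^*a_{\ell-2}\big),\qquad a_0=a_{-1}=1.\tag{S6}$$

The amplitude $a_n=\operatorname{tr}(T^{-m}\omega)$ is real-affine in each $w_\ell$. Also, $|D_\ell|=|z_\ell z_{\ell-1}-z_\ell^*|$ for both parities of $\ell$.

## IV. Proof of Theorem 2

We first bound $\mathbb E|a_n|^2$. By Sec. I, we may assume $|z_\ell|=1$. Define

$$b_\ell=\tfrac12\big(z_\ell a_{\ell-1}-z_\ell^*a_{\ell-2}\big),\qquad E_\ell=2|a_\ell|^2+|a_{\ell-1}|^2.$$

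Then $E_0=3$, and the parallelogram law gives $E_{\ell-1}-E_\ell=2|b_\ell|^2$.

Let $\ell\ge2$. From $a_{\ell-1}+b_{\ell-1}=z_{\ell-1}a_{\ell-2}$ we get

$$(z_\ell z_{\ell-1}-z_\ell^*)\,a_{\ell-2}=2b_\ell+z_\ell b_{\ell-1}.$$

Together with $|a_{\ell-3}|\le|a_{\ell-2}|+2|b_{\ell-1}|$ and $|D_\ell|\le2$, this implies

$$|D_\ell a_{\ell-2}|\le2|b_\ell|+|b_{\ell-1}|,\qquad|D_\ell a_{\ell-3}|\le2|b_\ell|+5|b_{\ell-1}|.$$

By the Cauchy–Schwarz inequality,

$$|D_\ell|^2E_{\ell-2}\le(10+29)\big(|b_\ell|^2+|b_{\ell-1}|^2\big)\le20\,(E_{\ell-2}-E_\ell).$$

Thus $E_\ell\le(1-|D_\ell|^2/20)E_{\ell-2}$. Since $E_\ell$ is nonincreasing, $G=E_n/3$ satisfies Eq. (S4) with $\lambda=1/20$. As $|a_n|^2\le3G/2$, Eq. (S5) yields

$$\mathbb E|a_n|^2\le\tfrac32e^{-K/641}.\tag{S7}$$

Now take $X=(T^m+T^{-m})/2$, for which $Y=X$. Since $m$ is odd and $N\ge4$, we have $\operatorname{tr}X=0$ and $\operatorname{tr}X^2=N/2$. The symmetric states $\rho_\theta=(\mathbb 1+2\theta X)/N$, with $|\theta|<1/2$, therefore have $\overline X=\theta$, and $(\Delta Y)^2=1/2$ at $\theta=0$.

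By Eq. (S1), a record has probability $\Pr(h)(1+2\theta\operatorname{Re}a_n)$. The Fisher information at $\theta=0$ is

$$4\,\mathbb E(\operatorname{Re}a_n)^2\le6e^{-K/641}.$$

Equation (S3) gives $v_r/(\Delta Y)^2\ge e^{K/641}/3$. ∎

## V. Proof of Theorem 3

### Upper bound

Guess a uniformly random root sequence $(u_1,\dots,u_{n-r})$. In round 1, measure each qubit $\ell\le n-r+1$ in the basis of the square roots of the guessed $u_{\ell-1}$. Read the remaining $r-1$ qubits semiclassically. Declare success if the first $n-r$ outcomes agree with the guess. The successful effects are $2^{r-n}|f_j\rangle\langle f_j|$, so the estimator of Theorem 1 gives $R_{\rm sp}\le2^{n-r}$.

### Lower bound

Take the projector $X=Y=\sum_{0\le j<N/2}|f_j\rangle\langle f_j|$ and the states

$$\rho_\theta=\frac2N\big[\theta X+(1-\theta)(\mathbb 1-X)\big],\qquad0<\theta\le\tfrac12.$$

Then $\overline X=\theta$ and $(\Delta Y)^2\le\theta$. Put $g=\sum_{j<N/2}q_j\in[0,1]$. By Eq. (S1), the Fisher information $J$ of a protocol satisfies

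$$\theta J=\mathbb E\,\frac{2\theta(2g-1)^2}{\theta g+(1-\theta)(1-g)}\le\mathbb E\min\Big\{2,\frac{4\theta}{1-g}\Big\}.\tag{S8}$$

We claim that $g=1$ forces $(w_1,\dots,w_n)$ to be a root sequence. Suppose $g=1$ and $q_j>0$. Then $j<N/2$ and $q_{j+N/2}=0$. The root sequences of these two labels differ only in the sign of $u_n$, so Eq. (S2) forces $w_n=e^{2\pi ij/N}$. Only one $j$ can satisfy this. Hence $q_j=1$, and every $w_\ell$ equals $u_\ell$.

Fix $0<\delta<1$ so small that the open discs of radius $\delta$ about the $N$th roots of unity are disjoint. Call a record *consistent* if there is a root sequence with $|w_\ell-u_\ell|<\delta$ for all qubits measured so far. Qubits that are never measured are assigned the trivial POVM in round $r$. By the claim and compactness, inconsistent complete records have $1-g\ge\gamma$, where $\gamma>0$ depends only on $n$ and $\delta$.

Suppose that $k\ge1$ qubits are measured in some round. The protocol is single-pass, so given the past their coordinates are independent with mean zero. Condition on the coordinate with the largest index. Consistency then prescribes at most one disc for each of the other $k-1$ coordinates. By Markov's inequality applied to $1+\operatorname{Re}(u^*w)$, each disc is hit with probability at most $1/(2-\delta)$.

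Let $n_t$ count the qubits measured by time $t$. The preceding bound shows that $(2-\delta)^{n_t-t}$ times the indicator of consistency is a supermartingale. A complete record is therefore consistent with probability at most $(2-\delta)^{r-n}$. Equation (S8) gives, uniformly over single-pass protocols,

$$\theta J\le2(2-\delta)^{r-n}+4\theta/\gamma.$$

Applying Eq. (S3), and letting first $\theta\to0$ and then $\delta\to0$, we obtain $R_{\rm sp}\ge2^{n-r-1}$. ∎

### Additive precision

Here we replace the weak measurements by quasiprobability sampling [11]. Divide the qubits into $K+1$ consecutive blocks of length at most $r$, and read the first block semiclassically.

In every other block, start with $v_0=1$. In round $k$, draw $e\in\{1,-1,i,-i\}$ with probabilities $\pi_e$ proportional to $(1,s_k/2,s_k/2,s_k/2)$. Measure the $k$th qubit with the projectors $P_{ev}$, where $v^2=v_{k-1}$, and call the resulting value $v_k$.

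Equation (3) maps the records of the $v$'s, together with the outcomes of the first block, bijectively to the labels $j$. It gives $u=v_ke^{i\varphi}$ with $|\varphi|\le\pi/2^k$. We have

$$P_u=\sum_ec_eP_{ev_k},\qquad c_{\pm1}=\frac{1\pm\cos\varphi}2,\qquad c_{\pm i}=\pm\frac{\sin\varphi}2.$$

Output $X_{jj}\prod(c_e/\pi_e)$, where the product is over the qubits outside the first block. Summing over the $e$'s at fixed $j$ shows that this estimate is unbiased. Each factor has modulus at most $1+3s_k/2\le(1+s_k)^{3/2}$. By Eq. (4), the variance is at most $7^{3K}\|Y\|^2$.

## VI. Details on application 1

The lower bound in Eq. (6) follows from Theorem 1. For the upper bound, Eq. (S1) shows that the best guess succeeds with probability $\mathbb E\max_jq_j$. This maximum is convex in each $w_\ell$, so we may assume $|w_\ell|=1$.

Fix $j$, and write $w_\ell=u_\ell e^{2i\alpha}$ and $w_{\ell-1}=u_{\ell-1}e^{2i\beta}$. These two qubits contribute the factor $\cos^2\alpha\cos^2\beta$ to $q_j$. Moreover,

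$$|D_\ell|^2=4\sin^2(2\alpha-\beta)\le4\big(2|\sin\alpha\cos\beta|+|\sin\beta|\big)^2\le20\big(1-\cos^2\alpha\cos^2\beta\big).$$

Multiplying over disjoint pairs shows that $G=\max_jq_j$ satisfies Eq. (S4) with $\lambda=1/20$. Equation (S5) completes the proof. ∎

## VII. Details on application 2

Let $|\psi_x\rangle$ be the chain states, and put

$$H=\sum_x(-1)^{x_2+\dots+x_n}|\psi_x\rangle\langle\psi_x|.$$

By Eq. (S1), the bias of any guess is at most $\mathbb E|\operatorname{tr}(H\omega)|$. In this section we use the coordinates

$$w_\ell=\zeta_\ell+i\xi_\ell,\qquad\zeta_\ell=\operatorname{tr}(\sigma_z\omega_\ell),\qquad\xi_\ell=\operatorname{tr}(\sigma_x\omega_\ell).$$

They also satisfy (M). Since $\operatorname{tr}(H\omega)$ is real-affine in each of them, we may again assume $|w_\ell|=1$.

### Recurrence for the parity

Consider the contributions of the first $\ell$ qubits to $\operatorname{tr}(H\omega)$, including the sign $(-1)^{x_2+\dots+x_\ell}$. Let $\alpha_\ell$ and $\beta_\ell$ be their sums over the strings $x_1\cdots x_\ell$ ending in $0$ and $1$, respectively. Then $\alpha_1=(1+\zeta_1)/2$ and $\beta_1=(1-\zeta_1)/2$. For $\ell\ge2$,

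$$\alpha_\ell=\alpha_{\ell-1}\frac{1+\zeta_\ell}2+\beta_{\ell-1}\frac{1+\xi_\ell}2,\qquad
\beta_\ell=-\alpha_{\ell-1}\frac{1-\zeta_\ell}2-\beta_{\ell-1}\frac{1-\xi_\ell}2.$$

Put $a_\ell=\alpha_\ell+\beta_\ell$ and $a_0=\zeta_1$. Then $a_1=1$, $\alpha_\ell-\beta_\ell=a_{\ell-1}$, and $a_n=\operatorname{tr}(H\omega)$. For $\ell\ge2$, let $b_\ell=\beta_{\ell-1}\zeta_\ell-\alpha_{\ell-1}\xi_\ell$, so that

$$\alpha_{\ell-1}+i\beta_{\ell-1}=w_\ell(a_\ell+ib_\ell).\tag{S9}$$

Taking squared moduli gives $a_\ell^2+b_\ell^2=(a_{\ell-1}^2+a_{\ell-2}^2)/2$. Hence $d_\ell:=a_\ell^2-a_{\ell-1}^2=4\alpha_\ell\beta_\ell$ obeys $d_\ell=-d_{\ell-1}/2-b_\ell^2$.

Define $E_0=3$ and, for $\ell\ge1$,

$$E_\ell=2a_\ell^2+a_{\ell-1}^2+|d_\ell|,\qquad\Gamma_\ell=E_{\ell-1}-E_\ell.$$

Since $d_1\ge0$, we have $E_1=3$ and $\Gamma_1=0$. We also set $b_1=0$. The relations above imply

$$3a_\ell^2\le E_\ell\le3a_\ell^2+2|d_\ell|\quad(\ell\ge1),\qquad\Gamma_\ell\ge b_\ell^2+\tfrac12|d_{\ell-1}|\quad(\ell\ge2).\tag{S10}$$

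### Upper bound on the bias

In the Lemma, take $L_2(w)=\operatorname{Re}w$, and $L_\ell(w)=\operatorname{Re}w+\operatorname{Im}w$ for $\ell\ge3$. Then $\Lambda=\sqrt2$, $\kappa>1/12$, and $|D_\ell|^2<6$.

For $\ell\ge3$, applying $L_\ell$ to Eq. (S9) at index $\ell-1$ gives

$$|a_{\ell-1}L_\ell(w_{\ell-1})-a_{\ell-2}|\le\sqrt2\,|b_{\ell-1}|\le\sqrt{2\Gamma_{\ell-1}}.$$

For $\ell=2$, the left side vanishes by definition. Furthermore, for $\ell\ge2$,

$$|a_{\ell-1}w_\ell-a_{\ell-2}w_\ell^*|^2=4b_\ell^2+8\alpha_{\ell-1}\beta_{\ell-1}\zeta_\ell\xi_\ell\le4b_\ell^2+|d_{\ell-1}|\le4\Gamma_\ell.$$

The triangle and Cauchy–Schwarz inequalities now yield

$$a_{\ell-1}^2|D_\ell|^2\le6(\Gamma_\ell+\Gamma_{\ell-1}).$$

By Eq. (S10), $E_{\ell-2}=E_{\ell-1}+\Gamma_{\ell-1}\le3a_{\ell-1}^2+4\Gamma_\ell+\Gamma_{\ell-1}$. Therefore

$$|D_\ell|^2E_{\ell-2}\le(18+24)(\Gamma_\ell+\Gamma_{\ell-1})=42\,(E_{\ell-2}-E_\ell).$$

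As in Sec. IV, $G=E_n/3$ satisfies Eq. (S4), now with $\lambda=1/42$. Since $a_n^2\le G$, the Lemma gives

$$\mathbb E|a_n|\le\sqrt{\mathbb E\,G}\le(1+1/2016)^{-K/4}\le e^{-K/8066},$$

which is Eq. (7). ∎
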